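# A SHARP $p$-RIP CONDITION FOR SIGNAL RECOVERY WITH GROSS ERRORS VIA $l_p$ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of sparse and partially sparse signals when some measurements, at arbitrary positions, are arbitrarily wrong. Let $0<p\le1$ and $\delta_p^*=(2^{1-p/2}-1)/(2^{1-p/2}+1)$. Suppose that the sensing matrix has the $p$-restricted isometry property ($p$-RIP) of order $s$ with constant at most $\delta_p^*-g$, and that $(t/s)^{1-p/2}\le g/14$. We prove that $l_p$ minimization with a trimmed constraint stably recovers nearly $t$-sparse signals in $\mathbb R^N$ in spite of
$$c\Big(s+\frac{ps\log(N/s)}{\log(1/g)}\Big)$$
gross errors, where $c>0$ is absolute. The threshold $\delta_p^*$ is exact: above it, one gross error can defeat every decoder. For $g\le1/75$ and $N\ge3s$, the number of errors, both constants in the error bound and, for this program, the sparsity condition are optimal up to absolute factors. The results extend to partially sparse signals when the $p$-RIP holds on partially sparse vectors.

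**2020 Mathematics Subject Classification:** 94A12, 94A15.

**Keywords and phrases:** compressed sensing, partially sparse recovery, $l_p$ minimization, restricted isometry property, gross errors.

## 1. Introduction

Let $A\in\mathbb R^{k\times N}$, and let $y=A\bar x+\xi$ be noisy measurements of a signal $\bar x$. In sparse signal recovery (SSR), $\bar x$ is close to a vector with at most $t$ nonzero entries. In partially sparse signal recovery (PSSR) [2], $\bar x=(\bar x_1,\bar x_2)\in\mathbb R^{N-r}\times\mathbb R^r$, and only $\bar x_1$ has this structure.

Fix $0<p\le1$ and put $\theta=1-p/2$. Chartrand and Staneva [3] analysed $l_p$ minimization through the $p$-RIP constants $\delta_s$, which compare $\|Ax\|_p^p$ with $\|x\|_2^p$ on $s$-sparse vectors. Shen and Li [11] treated compressible signals. Wu, Li and Cao [13, Theorem 2.7] added noise. Assuming $\|\xi\|_2\le\epsilon$ and
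$$(1+\delta_h)(t/h)^\theta<1-\delta_{t+h},\tag{1.1}$$
they obtained a bound
$$\|x^*-\bar x\|_2^p\le C_1\epsilon^p+C_2\,\sigma_t(\bar x)_p^p$$
for the minimizer $x^*$ of $\|x\|_p^p$ subject to $\|Ax-y\|_2\le\epsilon$. Here $\sigma_t(\cdot)_p$ is the error of best $t$-term approximation in $l_p$. They transferred the bound to PSSR by a projection [13, Theorem 3.5].

One large entry of $\xi$ makes such a bound useless. Guarantees against gross errors usually rest on a further hypothesis. Li [9] and Adcock et al. [1] use a restricted isometry property of $(A,I)$. Li, Zhu, So and Vidal [10], for low-rank matrices, assume the $1$-RIP both for the whole operator and for its uncorrupted part. Wang, Xu and Tang [12] and Karmalkar and Price [8] find the fraction of errors that $l_p$ and $l_1$ regression correct for Gaussian matrices, and [8] covers $t$-sparse signals with $O(t\log(N/t))$ rows. Davenport et al. [4] show that random matrices keep the ordinary RIP when rows are deleted. Guruswami, Lee and Razborov [7] relate robustness under deletion to a comparison of the $l_1$ and $l_2$ norms on the range of the matrix. The $p$-RIP supplies no such comparison.

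We determine when the $p$-RIP constant by itself protects against gross errors at arbitrary positions. We use the problem
$$\min\|x\|_p^p\quad\text{s.t.}\quad\sigma_m(Ax-y)_p\le\epsilon,\tag{1.2}$$
whose constraint ignores the $m$ largest residuals. Put
$$\delta_p^*=\frac{2^\theta-1}{2^\theta+1},\qquad M=s+\frac{ps\log(N/s)}{\log(1/g)}.\tag{1.3}$$
Thus $\delta_1^*=3-2\sqrt2$, and $\delta_p^*$ increases to $1/3$ as $p\to0$. Our main result says that if
$$\delta_s\le\delta_p^*-g,\qquad(t/s)^\theta\le g/14,\qquad m\le M/1200,$$
then, whenever $\sigma_m(\xi)_p\le\epsilon$, every solution of (1.2) satisfies
$$\|x^*-\bar x\|_2^p\le\frac8g\,\epsilon^p+\frac{60}g\,\frac{\sigma_t(\bar x)_p^p}{s^\theta}.\tag{1.4}$$
For fixed $g$, the number $M$ has the order $s+ps\log(N/s)$ of the total number of Gaussian rows used in [3] to obtain the $p$-RIP. No randomness or normalization of the rows is assumed here.

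The general form of the result, Theorem 2.5, contains [13, Theorem 2.7] as its case $m=0$. For $m\ge1$ it asks for more than (1.1), and this is unavoidable: if $\delta_s$ may exceed $\delta_p^*$, a single gross error can make recovery impossible. For $g\le1/75$ and $N\ge3s$, the conditions on $t$ and $m$ and both constants in (1.4) are also optimal for (1.2) up to absolute factors.

Section 2 deals with SSR. There we bound the effect of deleting rows, derive the recovery theorems, and construct the matching examples. Section 3 deals with PSSR.

We write $[N]=\{1,\dots,N\}$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere, $\mathbf 1_S$ is the indicator vector of $S$, and $\sigma_t(v)_q=\inf_{\|z\|_0\le t}\|v-z\|_q$. For $E\subset[k]$, the matrix $A_E$ consists of the *rows* indexed by $E$. The orders $s,t,h$ are positive integers, $s\le N$, and logarithms are natural. We use freely that $\|\cdot\|_p^p$ and $\|\cdot\|_2^p$ are subadditive, and that $1/2\le\theta<1$.

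## 2. Sparse Signal Recovery with Gross Errors via $l_p$ Minimization

### 2.1. A relation between the $p$-RIP and the deletion of rows

**Definition 2.1** ($p$-RIP [3]). The constant $\delta_s$ is the least $\delta\ge0$ for which
$$(1-\delta)\|x\|_2^p\le\|Ax\|_p^p\le(1+\delta)\|x\|_2^p\tag{2.1}$$
holds whenever $\|x\|_0\le s$. The matrix has the $p$-RIP of order $s$ if $\delta_s<1$.

We need two elementary facts. For $a,b\ge0$, Hölder's inequality gives
$$\max_{\lambda^2+\rho^2=1}\big(a|\lambda|^p+b|\rho|^p\big)=\big(a^{1/\theta}+b^{1/\theta}\big)^\theta.\tag{2.2}$$
If $U$ is uniform on an interval centred at $0$, then
$$\mathbb E|c+U|^p\ge\mathbb E|U|^p\qquad(c\in\mathbb R),\tag{2.3}$$
because the centred interval minimizes $\int|u|^p\,du$ among intervals of a given length.

On $[0,1]$ define the increasing function
$$\Omega(\delta)=\big((1+\delta)^{1/\theta}-(1-\delta)^{1/\theta}\big)^\theta .$$
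Since $1+\delta_p^*=2^\theta(1-\delta_p^*)$, we have $\Omega(\delta_p^*)=1-\delta_p^*$.

The first lemma shows that a set of rows which is nearly blind to three directions cannot be very sensitive to a fourth.

**Lemma 2.2.** *Let $x$ be a unit vector and $W$ a three-dimensional subspace orthogonal to $x$. Suppose that (2.1) holds on $\mathbb Rx+W$ and that $\|A_Ew\|_p^p\le\eta\|w\|_2^p$ on $W$, where $\eta\ge0$ and $\delta+\eta<1$. Then $\|A_Ex\|_p^p\le\Omega(\delta+\eta)$.*

**Proof.** Put $f=\|A_Ex\|_p^p$, and let $w$ be uniform on the unit sphere of $W$. By Archimedes' theorem, each entry of $Aw$ is uniform on a centred, possibly degenerate, interval. Let $\lambda^2+\rho^2=1$. Applying (2.3) to each row outside $E$, we get
$$\mathbb E\|A_{E^c}(\lambda x+\rho w)\|_p^p\ge|\rho|^p\,\mathbb E\|A_{E^c}w\|_p^p\ge(1-\delta-\eta)|\rho|^p .$$
Also $\|A_E(\lambda x+\rho w)\|_p^p\ge f|\lambda|^p-\eta$. As $\lambda x+\rho w$ is a unit vector, adding these estimates gives
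$$f|\lambda|^p+(1-\delta-\eta)|\rho|^p\le1+\delta+\eta .$$
Maximizing the left side by (2.2) proves the claim. $\square$

When $|E|$ exceeds $s$, the kernel of $A_E$ need not contain a nonzero sparse vector. We then find nearly blind directions by a packing and volume argument of the kind used by Foucart, Pajor, Rauhut and Ullrich [5].

**Lemma 2.3.** *Let $J\subset[N]$ have $n$ elements, and let $1\le\ell<n$, $\delta_\ell<1$ and $\eta>0$. If*
$$|E|\log\Big(1+\frac4\eta\Big)<\frac{p\ell}2\log\frac n{4\ell},\tag{2.4}$$
*then some $2\ell$-sparse unit vector $w$ supported in $J$ satisfies $\|A_Ew\|_p^p\le\eta$.*

**Proof.** We may assume $E\ne\emptyset$. By [6, Lemma 10.12], $J$ has $K\ge(n/4\ell)^{\ell/2}$ subsets $S_i$ of size $\ell$ whose pairwise intersections have size less than $\ell/2$. The unit vectors $x_i=\ell^{-1/2}\mathbf 1_{S_i}$ satisfy $\|x_i-x_j\|_2>1$ for $i\ne j$.

Suppose that $\|A_E(x_i-x_j)\|_p^p>\eta$ for all $i\ne j$. Then the sets $\{z\in\mathbb R^E:\|z-A_Ex_i\|_p^p\le\eta/2\}$ are disjoint and lie in $\{z:\|z\|_p^p\le2+\eta/2\}$. Comparing volumes gives $K\le(1+4/\eta)^{|E|/p}$, contrary to (2.4). Hence some normalized difference $x_i-x_j$ has the required property. $\square$

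**Theorem 2.4.** *Let $\delta_s<1$ and $E\subset[k]$.*

(a) *If $|E|\le s-4$ and $\|x\|_0\le s$, then $\|A_Ex\|_p^p\le\Omega(\delta_s)\|x\|_2^p$.*

(b) *Let $s\ge12$, $0<g\le1/3$ and $\delta_s+g<1$. If $|E|\le M/600$ and $\|x\|_0\le s/2$, then $\|A_Ex\|_p^p\le\Omega(\delta_s+g)\|x\|_2^p$.*

*If $\delta_s\le\delta_p^*-g$ with $g>0$, then in both cases*
$$\|A_{E^c}x\|_p^p\ge g\|x\|_2^p.\tag{2.5}$$

**Proof.** Assume $\|x\|_2=1$.

(a) Take an $s$-dimensional coordinate subspace containing $x$. Its intersection with $x^\perp\cap\ker A_E$ has dimension at least $s-1-|E|\ge3$. Apply Lemma 2.2 with $\eta=0$.

(b) Write $M=s(1+Q)$, where $Q=p\log(N/s)/\log(1/g)$. If $Q\le3$, then $|E|\le s/150\le s-4$, and (a) applies.

Let $Q>3$, so that $N/s>e^3>16$. Put $\ell=\lfloor s/12\rfloor\ge s/24$ and $n=\lfloor N/4\rfloor\ge N/8$. Then $n/(4\ell)\ge N/(4s)\ge(N/s)^{1/2}$. Since $1+12/g\le g^{-4}$ and $M\le4sQ/3$,
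$$|E|\log\Big(1+\frac{12}g\Big)\le\frac{16}{1800}\,ps\log\frac Ns<\frac{ps}{96}\log\frac Ns\le\frac{p\ell}2\log\frac n{4\ell}.$$
Choose three disjoint sets of $n$ indices outside the support of $x$. Lemma 2.3 gives $2\ell$-sparse unit vectors $w_1,w_2,w_3$, one on each set, with $\|A_Ew_j\|_p^p\le g/3$. They are orthonormal, so $\|A_Ew\|_p^p\le g\|w\|_2^p$ on their span $W$. Every vector in $\mathbb Rx+W$ has at most $s/2+6\ell\le s$ nonzero entries. Apply Lemma 2.2 with $\eta=g$.

Finally, if $\delta_s\le\delta_p^*-g$, both parts give $\|A_Ex\|_p^p\le\Omega(\delta_p^*)=1-\delta_p^*$. Subtracting this from $\|Ax\|_p^p\ge1-\delta_s$ yields (2.5). $\square$

### 2.2. A $p$-RIP condition for compressible signals in the presence of gross errors

We combine Theorem 2.4 with the standard block decomposition, as used in [3, 11, 13].

**Theorem 2.5.** *Let $m\ge0$ be an integer, and let $a$ be given by one of the following cases:*

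(a) *$m=0$ and $a=1-\delta_{t+h}$;*

(b) *$s=t+h$, $\delta_s<\delta_p^*$, $2m\le s-4$ and $a=1-\delta_s-\Omega(\delta_s)$;*

(c) *$s\ge\max\{12,2(t+h)\}$, $\delta_s\le\delta_p^*-g$, $m\le M/1200$ and $a=g>0$.*

*Put $b=(1+\delta_h)h^{-\theta}$, and assume $bt^\theta<a$. Let $y=A\bar x+\xi$ with $\sigma_m(\xi)_p\le\epsilon$, and set*
$$\sigma=\sigma_t(\bar x)_p^p,\qquad\Delta=\frac{2(\epsilon^p+b\sigma)}{a-bt^\theta}.$$
*Then every feasible point $x^*$ of (1.2) with $\|x^*\|_p\le\|\bar x\|_p$, in particular every solution, satisfies*
$$\|x^*-\bar x\|_2^p\le\big(1+(t/h)^\theta\big)\Delta+2h^{-\theta}\sigma,\qquad\|x^*-\bar x\|_p^p\le2t^\theta\Delta+2\sigma .$$

**Proof.** Let $v=x^*-\bar x$. Order its entries by decreasing modulus. Let $T_0$ index the first $t$ entries, and let $T_1,T_2,\dots$ index the following groups of $h$ entries, the last possibly shorter. Put
$$u=v_{T_0\cup T_1},\qquad X=\|v_{T_0^c}\|_p^p,\qquad Y=\|u\|_2^p .$$
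For $j\ge1$ and $i\in T_{j+1}$ we have $|v_i|^p\le\|v_{T_j}\|_p^p/h$. Hence $\sum_{j\ge2}\|v_{T_j}\|_2^p\le h^{-\theta}X$. With Hölder's inequality, this gives
$$\|A(v-u)\|_p^p\le bX,\qquad\|v\|_2^p\le Y+h^{-\theta}X,\qquad\|v\|_p^p\le t^\theta Y+X.\tag{2.6}$$
If $S$ indexes the $t$ largest entries of $\bar x$, then
$$\|x^*\|_p^p-\|\bar x\|_p^p\ge\|v_{S^c}\|_p^p-\|v_S\|_p^p-2\sigma\ge X-t^\theta Y-2\sigma.\tag{2.7}$$
Both (2.6) and (2.7) hold for any $x^*$. Our assumption on $x^*$ now gives $X\le t^\theta Y+2\sigma$.

Let $E$ consist of the indices of the $m$ largest entries of $\xi$ and of the $m$ largest entries of $Ax^*-y$. Then $|E|\le2m$ and $\|A_{E^c}v\|_p^p\le2\epsilon^p$. By Definition 2.1 in case (a), and by Theorem 2.4 in cases (b) and (c),
$$aY\le\|A_{E^c}u\|_p^p\le2\epsilon^p+bX\le2\epsilon^p+bt^\theta Y+2b\sigma .$$
Thus $Y\le\Delta$ and $X\le t^\theta\Delta+2\sigma$. Substitute these bounds in (2.6). $\square$

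**Corollary 2.6.** *Let $\delta_s\le\delta_p^*-g$, $(t/s)^\theta\le g/14$ and $m\le M/1200$. If $\sigma_m(\xi)_p\le\epsilon$, then every solution of (1.2) satisfies (1.4).*

**Proof.** Since $g<1/3$, we have $s\ge42t$. Take $h=\lfloor s/4\rfloor\ge s/5$. Then $t\le h$, $t+h\le s/2$, and
$$h^{-\theta}\le5s^{-\theta},\qquad b\le\tfrac43h^{-\theta}\le7s^{-\theta}.\tag{2.8}$$
So $bt^\theta\le g/2$, and case (c) applies with $\Delta\le4(\epsilon^p+7s^{-\theta}\sigma)/g$. The error is at most $2\Delta+10s^{-\theta}\sigma$, which gives (1.4). $\square$

**Remark 2.7.** A residual of $l_2$ norm at most $\epsilon_0$ satisfies the constraint in (1.2) with $m=0$ and $\epsilon^p=k^\theta\epsilon_0^p$. Case (a) therefore gives [13, Theorem 2.7] with the same four constants, except that the number $k$ of rows stands in place of $N$. Cases (b) and (c) are the improvement.

Problem (1.2) needs the noise level, and its constraint is nonconvex even for $p=1$. The threshold $\delta_p^*$ is also reached by a penalized problem with neither drawback, once some rows have been discarded in advance. The price is a factor of order $g^2$ in the number of errors. Joint penalties on the signal and the residual appear in [1, 9], and the splitting of the residual below is as in [8].

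**Theorem 2.8.** *Let $\delta_s\le\delta_p^*-g$, $(t/s)^\theta\le g/170$ and $m\le g^2M/(3\cdot10^5)$. There is a set $R\subset[k]$, independent of the signal and the noise, with the following property. For all $\bar x$ and $\xi$, every solution $x^*$ of*
$$\min\ \|x\|_p^p+\mu\|(Ax-y)_R\|_p^p,\qquad\mu=s^\theta/42,\tag{2.9}$$
*satisfies*
$$\|x^*-\bar x\|_2^p\le\frac8g\,\sigma_m(\xi)_p^p+\frac{336}g\,\frac{\sigma_t(\bar x)_p^p}{s^\theta}.\tag{2.10}$$

**Proof.** Take $h=\lfloor s/4\rfloor$ and $b$ as above, so that (2.8) holds. Splitting any $z\in\mathbb R^N$ into decreasing blocks of size $h$ gives
$$\|Az\|_p^p\le\tfrac43\|z\|_2^p+b\|z\|_p^p.\tag{2.11}$$
Call $E\subset[k]$ *heavy* if $|E|\le m$ and some unit vector $z$ has $\|A_Ez\|_p^p>b\|z\|_p^p+g/8$. Let $E_1,\dots,E_L$ be a maximal family of disjoint heavy sets, with corresponding unit vectors $z_j$. Let $R$ be the complement of their union. Then $R$ has no heavy subset.

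To bound $L$, put $z=\sum_jU_jz_j$, where the $U_j$ are independent and uniform on $[-1,1]$. Note that $\mathbb E|U_j|^p=1/(1+p)$. For each row in $E_j$, apply (2.3) conditionally on the variables other than $U_j$. With (2.11), this yields
$$\frac1{1+p}\sum_j\Big(b\|z_j\|_p^p+\frac g8\Big)\le\mathbb E\|Az\|_p^p\le\frac43L^{p/2}+\frac b{1+p}\sum_j\|z_j\|_p^p .$$
Hence $L^\theta\le22/g$, and $|R^c|\le484m/g^2\le M/600$. So (2.5) applies to $A_R$.

Now use the notation $v,u,X,Y,\sigma$ from the proof of Theorem 2.5. Put $e=\sigma_m(\xi)_p^p$, and let $E$ consist of those indices of the $m$ largest entries of $\xi$ that lie in $R$. Since $E$ is not heavy and $2bt^\theta\le g/4$,
$$\|A_Ru\|_p^p-2\|A_Eu\|_p^p\ge gY-2b(t^\theta Y+X)-\frac g4Y\ge\frac g2Y-2bX.\tag{2.12}$$
By subadditivity and (2.6),
$$\|(Av-\xi)_R\|_p^p-\|\xi_R\|_p^p\ge\|A_{R\setminus E}v\|_p^p-\|A_Ev\|_p^p-2e\ge\frac g2Y-3bX-2e .$$
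Compare the values of (2.9) at $x^*$ and $\bar x$, using (2.7). As $3b\mu\le1/2$ and $t^\theta\le\mu g/4$, we obtain
$$\frac X2+\frac{\mu g}4Y\le2\sigma+2\mu e .$$
Finally $h^{-\theta}\le2/(\mu g)$, so (2.6) gives $\|v\|_2^p\le\frac4{\mu g}(2\sigma+2\mu e)$. This is (2.10). $\square$

**Remark 2.9.** For $p=1$, (2.9) is a linear program, but we do not claim that $R$ can be found efficiently. No rows need to be discarded if $p=1$ and $\delta_s\le\delta_0-g$, where $\delta_0=9-4\sqrt5$. Indeed, $2\Omega(\delta_0)=4\sqrt{\delta_0}=1-\delta_0$, so Theorem 2.4(b) gives (2.12) with $R=[k]$ for every $m\le M/600$.

### 2.3. Sharpness of the condition

The examples need two facts on Gaussian matrices. Part (a) is essentially the estimate of Chartrand and Staneva [3]; see also [11]. We include a proof because we need uniformity in $p$.

**Lemma 2.10.** *Let $\Sigma$ be the set of unit vectors in a union of at most $e^\Lambda$ subspaces of $\mathbb R^N$ of dimension $d\ge1$.*

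(a) *For $0<\delta<1$, some matrix with at most $C(\delta)(d+p\Lambda)$ rows satisfies (2.1) on $\Sigma$. Here $C(\delta)$ depends only on $\delta$.*

(b) *Let $0<\eta\le2^{-12}$ and $n=\lceil48(d+p\Lambda/\log(1/\eta))\rceil$. Some $B\in\mathbb R^{n\times N}$ satisfies $\|Bw\|_2^2\le n$ and $\|Bw\|_p^p\ge\eta n$ for all $w\in\Sigma$.*

**Proof.** Let $G$ be an $n\times N$ standard Gaussian matrix. For $0<\eta<1$, choose an $\eta^{1/p}$-net of the unit sphere of each subspace. This takes at most $e^\Lambda(3\eta^{-1/p})^d$ points in all.

(a) For a standard normal $Z$ we have $\big||Z|^p-1\big|\le p(|Z|+|\log|Z||)$. Thus $|Z|^p-\mathbb E|Z|^p$ has subexponential norm $O(p)$, while $\mathbb E|Z|^p\ge\exp(p\,\mathbb E\log|Z|)\ge1/2$. Put $H(w)=\|Gw\|_p^p/(n\mathbb E|Z|^p)$ and $\eta=\delta/4$. For a unit vector $w$, Bernstein's inequality gives
$$\mathbb P(|H(w)-1|>\eta)\le2\exp(-cn\eta^2/p)$$
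with $c>0$ absolute. So for some $n\le C(\delta)(d+p\Lambda)$, there is a $G$ with $|H-1|\le\eta$ on the net. Subadditivity gives $\max_\Sigma H\le1+\eta+\eta\max_\Sigma H$ and $\min_\Sigma H\ge1-\eta-\eta\max_\Sigma H$. Hence $|H-1|\le\delta$ on $\Sigma$.

(b) Put $\ell=\log(1/\eta)>8$, so that $\Lambda\le n\ell/(48p)$ and $d\le n/48$. The norm of an $n\times d$ Gaussian matrix exceeds $\sqrt n+\sqrt d+q$ with probability at most $e^{-q^2/2}$ [6, Theorem 9.26]. Take $q=\sqrt{n\ell/p}$. With probability greater than $1/2$,
$$\|Gw\|_2\le K\sqrt n\quad(w\in\Sigma),\qquad K=3\sqrt{\ell/p}.$$
Note that $K^p\le4\sqrt\ell$.

Fix a unit vector $w$. If $\|Gw\|_p^p\le n\sqrt\eta$, then at least half of the entries of $Gw$ have modulus at most $(2\sqrt\eta)^{1/p}$. This has probability at most
$$2^n(2\sqrt\eta)^{n/(2p)}\le(8\sqrt\eta)^{n/(2p)}\le e^{-n\ell/(8p)}.$$
The net has at most $e^{n\ell/(16p)}$ points. Hence some $G$ satisfies the upper bound above and has $\|Gw\|_p^p>n\sqrt\eta$ on the net. Since $\|z\|_p^p/n\le(\|z\|_2^2/n)^{p/2}$ on $\mathbb R^n$, we get $\|Gw\|_p^p/n\ge\sqrt\eta-K^p\eta$ on $\Sigma$. The matrix $B=G/K$ works, because $\sqrt\eta/(4\sqrt\ell)\ge2\eta$. $\square$

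**Lemma 2.11.** *Let $F(x)=\|B_0x\|_p^p+\|B_1x\|_2^p$ and $0\le\zeta\le1$. Suppose that*
$$1\le F(x)\le2^\theta(1-\zeta/8)\tag{2.13}$$
*for all $s$-sparse unit vectors $x$. For every $\delta>\delta_p^*-\zeta/36$ there is a matrix $A$ with $\delta_s\le\delta$ such that $\|Av\|_0=\|B_0v\|_0$ whenever $B_1v=0$.*

**Proof.** By Lemma 2.10(a), some matrix $\Gamma$ satisfies (2.1) on the whole range of $B_1$ with a constant as small as we wish. Stack $B_0$ on $\Gamma B_1$. A suitable multiple of the result has $p$-RIP constant at most $(\kappa-1)/(\kappa+1)$ plus an arbitrarily small number, where $\kappa=2^\theta(1-\zeta/8)$. The derivative of $(\kappa-1)/(\kappa+1)$ is at least $2/9$ on $[0,2]$, so this quotient is at most $\delta_p^*-\zeta/36$. $\square$

**Theorem 2.12.** (a) *For every $\delta>\delta_p^*$ there is a matrix with $\delta_s\le\delta$ for which no decoder recovers all $1$-sparse signals in the presence of one gross error.*

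(b) *Let $0<g\le1/75$, $t\le s$ and $N\ge3s$. There is a matrix with $\delta_s\le\delta_p^*-g$ and the following two properties. If $(t/s)^\theta\ge150g$, then (1.2) with $m=1$ and $\epsilon=0$ fails to recover some $t$-sparse signal. If any decoder, given $y$ and $\epsilon$, guarantees*
$$\|x^*-\bar x\|_2^p\le C_1\epsilon^p+C_2s^{-\theta}\sigma_t(\bar x)_p^p$$
*whenever $\sigma_1(\xi)_p\le\epsilon$, then $C_1,C_2\ge1/(400g)$.*

(c) *Let $0<g\le1/6$. There is a matrix with $\delta_s\le\delta_p^*-g$ for which no decoder recovers all $1$-sparse signals in the presence of $CM$ gross errors. Here $C$ is absolute.*

**Proof.** Parts (a) and (b) share a construction. For a unit vector $v$, put
$$\tau=\sigma_s(v)_2,\qquad\zeta=\tau^p,\qquad f=(1-\zeta)(1-\tau^2)^{-p/2},$$
$$F(x)=f|\langle x,v\rangle|^p+\|x-\langle x,v\rangle v\|_2^p .$$
For an $s$-sparse unit vector $x$, the number $q=\langle x,v\rangle^2$ lies in $[0,1-\tau^2]$, and $F(x)=fq^{p/2}+(1-q)^{p/2}$. This function of $q$ is concave and equals $1$ at both ends of the interval, so $F(x)\ge1$. Since $\tau\le\zeta$, we have $f\le(1-\zeta)/\sqrt{1-\zeta^2}\le1-\zeta/2$. By (2.2),
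$$F(x)\le(2-\zeta/2)^\theta\le2^\theta(1-\zeta/8).$$
Lemma 2.11 now shows that
$$\text{for each }\delta>\delta_p^*-\sigma_s(v)_2^p/36,\ \text{ some $A$ has }\delta_s\le\delta\text{ and }\|Av\|_0=1.\tag{2.14}$$

(a) Take $v=e_1$ in (2.14). The data $Ae_1$ arise from $e_1$ without noise, and also from $0$ with one gross error.

(b) Let $x=t^{-1/2}\mathbf 1_{[t]}$. Let $z$ be constant on $2s$ other coordinates and zero elsewhere, with $\|z\|_2^p=75g\le1$. The vector $v=(x+z)/\|x+z\|_2$ has $\sigma_s(v)_2\ge\|z\|_2/2$, so $\sigma_s(v)_2^p>36g$. By (2.14), some $A$ has $\delta_s\le\delta_p^*-g$ and $\|A(x+z)\|_0=1$. Moreover,
$$\|z\|_p^p=75g(2s)^\theta<150gs^\theta,\qquad\|Az\|_p^p\le2\cdot\tfrac43\cdot75g=200g,$$
where the second estimate comes from splitting $z$ into two $s$-sparse vectors.

For $y=Ax$, $m=1$ and $\epsilon=0$, the vector $-z$ is feasible in (1.2). If $(t/s)^\theta\ge150g$, then $\|z\|_p^p<t^\theta=\|x\|_p^p$, so $x$ is not a solution.

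Next let $y=Ax$ and $\epsilon^p=200g$. Both $x$ and $0$ are admissible signals, since $\sigma_1(Ax)_p^p\le\|Az\|_p^p$. Their distance is $1$, so $1\le2C_1\cdot200g$.

Finally let $y=A(x+z)$ and $\epsilon=0$. The signal $0$ is admissible, so the decoder must return $0$. The signal $x+z$ is also admissible, so $1\le C_2s^{-\theta}\|z\|_p^p\le150gC_2$.

(c) As in (a), it is enough to find a matrix with $\delta_s\le\delta_p^*-g$ and $\|Ae_1\|_0\le CM$. We use Lemma 2.10 with $d=s$ and $\Lambda=s+s\log(N/s)$. If $g>2^{-36}$, then part (a) of that lemma, with $\delta=0.004<\delta_p^*-1/6$, gives a suitable matrix with at most $CM$ rows.

Let $g\le2^{-36}$, and put
$$\eta=\sqrt{2560g}\le2^{-12},\qquad\zeta=\eta^2/64=40g,\qquad\nu=(\eta/16)^{1/p}.$$
Take $B$ and $n$ from Lemma 2.10(b). Since $\log(1/\eta)\ge\frac14\log(1/g)$, we have $2n\le CM$. For $x=\lambda e_1+w$ with $w\perp e_1$, define
$$\Phi(x)=\frac1{2n}\sum_{i=1}^n\big(|\lambda+\nu(Bw)_i|^p+|\lambda-\nu(Bw)_i|^p\big),\qquad F(x)=\Phi(x)+(1-\zeta)\|w\|_2^p .$$
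This has the form required in Lemma 2.11, where $B_0$ has $2n$ rows and $B_1e_1=0$. As $\zeta/36>g$, it remains to check (2.13).

Let $x$ be an $s$-sparse unit vector. Jensen's inequality gives $\Phi(x)\le(\lambda^2+\nu^2\|w\|_2^2)^{p/2}$. Using (2.2) and $\nu^2\le\nu^{2p}=\zeta/4$, we get
$$F(x)\le(2-\zeta)^\theta(1+\nu^2)^{p/2}\le2^\theta(1-\zeta/4)(1+\zeta/8)\le2^\theta(1-\zeta/8).$$

For the lower bound, put $L=|\lambda|^p$ and $P=\|w\|_2^p$. Then $L,P\le1$, $L^2+P^2\ge1$, and
$$4\zeta P\le\frac1n\|\nu Bw\|_p^p\le\frac\eta{16}P .$$
The inequality $|\lambda+q|^p+|\lambda-q|^p\ge(|\lambda|^p+|q|^p)/2$ gives $\Phi(x)\ge L/4+\zeta P$. If $L\le1/4$, it follows that
$$F(x)\ge L/4+P\ge L/4+1-L^2\ge1 .$$
If $L>1/4$, subadditivity gives $\Phi(x)\ge L-\eta P/16$, and so
$$F(x)\ge L+\tfrac45\sqrt{1-L^2}\ge1 .$$
This proves (2.13). $\square$

## 3. A $p$-RIP Condition for PSSR with Gross Errors

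Let $A=(A_1,A_2)$, where $A_2$ has $r$ columns and full column rank. Let $\mathcal P$ be the orthogonal projection onto the orthogonal complement of the range of $A_2$. The partial $p$-RIP of [13], modelled on [2], is the $p$-RIP of $\mathcal PA_1$. By Remark 2.7, Theorem 2.5(a) applied to $\mathcal PA_1$ and $\mathcal Py$ gives the estimate for the sparse block in [13, Theorem 3.5], in terms of the constants of $\mathcal PA_1$ of orders $h$ and $t+h$. That property, however, says too little about $A_2$ to control gross errors in $y$.

**Proposition 3.1.** *Let $r=1$, $N\ge2$ and $0<\delta<1$. There is a matrix $A$ such that $\mathcal PA_1$ has $p$-RIP constant at most $\delta$ in every order, but no decoder recovers all $1$-sparse blocks $\bar x_1$ in the presence of one gross error.*

**Proof.** Let $G$ satisfy (2.1) on $\mathbb R^{N-1}$ with constant $\delta/2$, and put $q=Ge_1$. For $c>0$ define
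$$A_1=\begin{pmatrix}G\\c\,q^TG\end{pmatrix},\qquad A_2=\begin{pmatrix}q\\-1/c\end{pmatrix}.$$
Then $A_2^TA_1=0$, so $\mathcal PA_1=A_1$. For small $c$ its constants are at most $\delta$. Only the last entry of $A_1e_1-A_2$ is nonzero, so the signals $(e_1,-1)$ and $(0,0)$ cannot be distinguished. $\square$

We therefore impose the isometry on both blocks together.

**Definition 3.2** (joint $p$-RIP). For $s\le N-r$, let $\delta_{s,r}$ be the least $\delta$ for which (2.1) holds for all $x=(x_1,x_2)$ with $\|x_1\|_0\le s$.

Clearly $\delta_{s,0}=\delta_s$ and $\delta_{s,r}\le\delta_{s+r}$. Put
$$M_r=r+s+\frac{ps\log((N-r)/s)}{\log(1/g)},$$
and consider
$$\min\|x_1\|_p^p\quad\text{s.t.}\quad\sigma_m(A_1x_1+A_2x_2-y)_p\le\epsilon.\tag{3.1}$$

**Theorem 3.3.** *Let $\delta_{s,r}\le\delta_p^*-g$ and $y=A\bar x+\xi$.*

(a) *If $(t/s)^\theta\le g/14$, $m\le M_r/2400$ and $\sigma_m(\xi)_p\le\epsilon$, then every solution $x^*=(x_1^*,x_2^*)$ of (3.1) satisfies*
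$$\|x^*-\bar x\|_2^p\le\frac8g\,\epsilon^p+\frac{60}g\,\frac{\sigma_t(\bar x_1)_p^p}{s^\theta}.\tag{3.2}$$

(b) *If $(t/s)^\theta\le g/170$ and $m\le g^2M_r/(6\cdot10^5)$, then the conclusion of Theorem 2.8 holds with $\|x_1\|_p^p$ in place of $\|x\|_p^p$ in (2.9), and $\sigma_t(\bar x_1)_p$ in place of $\sigma_t(\bar x)_p$ in (2.10).*

**Proof.** In both cases $s\ge42$. We first show that
$$\|A_{E^c}x\|_p^p\ge g\|x\|_2^p\qquad\text{if }|E|\le M_r/1200\text{ and }\|x_1\|_0\le s/2.\tag{3.3}$$
Assume $\|x\|_2=1$. Suppose that $|E|\le s+r-4$. Take a coordinate subspace containing $x$, spanned by $s$ coordinates of the first block and all $r$ coordinates of the second. It meets $x^\perp\cap\ker A_E$ in dimension at least three, so Lemma 2.2 applies with $\eta=0$.

Otherwise $|E|>r$ and $|E|>s-4$. The first inequality forces $r<M_r-r$, and hence $|E|\le(M_r-r)/600$. The second then puts us in the case $Q>3$ of the proof of Theorem 2.4(b), with $N-r$ in place of $N$. That proof gives $w_1,w_2,w_3$ in the first block, outside the support of $x_1$. All vectors in the span of $x,w_1,w_2,w_3$ have an $s$-sparse first block, so Lemma 2.2 applies with $\eta=g$.

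In either case $\|A_Ex\|_p^p\le1-\delta_p^*$, which proves (3.3).

Now let $v=x^*-\bar x=(v_1,v_2)$ and $h=\lfloor s/4\rfloor$. Form the sets $T_j$ from $v_1$, and put
$$u=\big((v_1)_{T_0\cup T_1},v_2\big),\quad X=\|(v_1)_{T_0^c}\|_p^p,\quad Y=\|u\|_2^p,\quad\sigma=\sigma_t(\bar x_1)_p^p,\quad b=(1+\delta_{h,r})h^{-\theta}.$$
Then (2.8) holds. The derivation of (2.6) and (2.7), applied to the first block, gives
$$\|A(v-u)\|_p^p\le bX,\qquad\|v\|_2^p\le Y+h^{-\theta}X,\qquad\|v_1\|_p^p\le t^\theta Y+X,$$
$$\|x_1^*\|_p^p-\|\bar x_1\|_p^p\ge X-t^\theta Y-2\sigma .$$

(a) Minimality gives $X\le t^\theta Y+2\sigma$. Choose $E$ as in the proof of Theorem 2.5. By (3.3), $gY\le2\epsilon^p+bX$. Since $bt^\theta\le g/2$, we obtain $Y\le4(\epsilon^p+7s^{-\theta}\sigma)/g$. Together with $\|v\|_2^p\le2Y+10s^{-\theta}\sigma$, this proves (3.2).

(b) For any $z=(z_1,z_2)$, split $z_1$ into decreasing blocks of size $h$ and attach $z_2$ to the first block. This gives (2.11) with $b\|z_1\|_p^p$ as its last term. Make the same replacement in the definition of a heavy set. The averaging argument in Theorem 2.8 then gives $|R^c|\le484m/g^2\le M_r/1200$. Thus (3.3) applies to $A_R$, and (2.12) follows because the first block of $u$ satisfies $\|u_1\|_p^p\le t^\theta Y+X$. The rest of that proof uses only (2.8), (2.12) and the four inequalities displayed above. $\square$

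**Remark 3.4.** Theorem 2.12 carries over to PSSR, with $\delta_{s,r}$, $N-r$ and $M_r$ in place of $\delta_s$, $N$ and $M$. For (a) and (b), take $v$ in the first block. The bound $\langle x,v\rangle^2\le1-\tau^2$ then holds for every unit vector with $\|x_1\|_0\le s$. For (c), use Lemma 2.10 with $d=s+r$ and $\Lambda=s+s\log((N-r)/s)$. Hence $\delta_p^*$ is also the exact threshold for PSSR.

**Remark 3.5.** Theorem 3.3 assumes the joint $p$-RIP, whereas [13, Theorem 3.5] assumes the $p$-RIP of $\mathcal PA_1$. Proposition 3.1 shows that some such change is necessary. In return, (3.2) does not depend on the $m$ largest entries of the noise, and it controls both blocks without the factors $\|A_1\|$ and $\|A_2^\dagger\|$ that occur in [13].
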